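# Bayes Rule for Probabilistic Programs at Every Rank and Every Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saad's Bayes rule represents the posterior of a probabilistic program by a density on the fiber of its observation map. It assumes that the map has constant rank along each program path, it holds only for almost every observation, and it supplies no way to sample a general fiber.

This article addresses all three limitations. We extend the rule to approximately differentiable maps of arbitrary rank and give a necessary and sufficient condition for it to be the posterior. When that condition fails, we determine exactly how much smoothness keeps the rule correct with respect to its reference measure. We then consider *tame* programs, whose primitives may include exponentials, logarithms, real powers and the gamma function. For a tame program with finitely many paths and discrete choices, conditioning on shrinking balls converges at every observation in the support. The limit has a closed form that can be sampled exactly, with acceptance probability as close to one as desired, uniformly in the observation. With unbounded loops, the limit exists precisely when no mass escapes through the paths.

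## 1 Introduction

A probabilistic program draws a random trace and returns an observation $t(x)$ computed from that trace $x$. Conditioning the program means finding the law of the trace given $t(x)=z$, an event that usually has probability zero. Saad [2026] solves this problem by disintegration for programs with loops, branches and mixed-type variables. The resulting rule weights the fiber $t^{-1}(z)$ by the prior density divided by a Jacobian, and retains only the paths of lowest rank. Three examples show what remains open.

### 1.1 Conditioning on Maps of Varying Rank

The rule requires a $C^1$ map of constant rank on each path. Splitting the domain does not always produce such maps. Let $\psi\ge0$ be smooth and vanish exactly on a Cantor set of positive length in $[0,1]$, and consider

```
x = sample uniform(0,1)
return integral(psi, 0, x)
```

The observation map is smooth and injective, and its derivative vanishes on the Cantor set. A constant-rank map that agrees with it on a positive-measure part of that set would be locally constant, which is impossible. No countable splitting of the domain therefore meets the hypothesis.

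### 1.2 Conditioning on Exceptional Observations

The next program is from Saad [2026, §2.4.1]. The second argument of `normal` is a variance.

```
u = sample uniform(0,1)
x = sample gamma(u,1)
y = sample normal(0,x)
return y
```

The normalizing constant at $z=0$ is infinite, so the rule gives no answer there. Nevertheless, conditioning on $|y|\le\varepsilon$ has a limit as $\varepsilon\to0$ (Example 4.2).

### 1.3 Sampling from a Fiber

Saad [2026, §§7.4, 8] gives an inference algorithm for coordinate projections and identifies proposals on other fibers as a main obstacle. Consider

```
x1 = sample uniform(0,1)
x2 = sample uniform(0,1)
return x1*x2
```

Here the posterior has the sampler $(z^u,z^{1-u})$, with $u$ uniform on $(0,1)$. One formula serves every $z$, including the singular value $0$. We show that, up to a rejection step that almost always accepts, such a formula exists in great generality.

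### 1.4 This Work: Optimal Hypotheses and a Pointwise Conclusion

**Scope.** We work with exact real computation. The results of §3 weaken the hypotheses of Saad's rule and contain it as a special case. Those of §4 strengthen its conclusion for tame programs, and we show that this stronger conclusion fails under the original hypotheses alone. We prove that closed-form samplers exist, but give no procedure for finding them and no bound on their size.

**Contributions.**

- **(C1)** We give a Bayes rule with no rank assumption and characterize the programs for which it is the posterior (Theorem 3.1).
- **(C2)** We find the exact smoothness threshold for its soundness on the remaining programs (Theorem 3.2).
- **(C3)** For tame programs with finitely many pieces, we prove a Bayes rule at every observation, with an exact sampler of uniformly bounded expected cost (Theorem 4.1). We also characterize convergence in the presence of unbounded loops (Theorem 4.3).

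We discuss language design in §5 and earlier work in §6. All proofs are in Appendices A and B.

## 2 Probabilistic Programs and Disintegration

We use the trace semantics of Saad [2026, §§5–7]. A *piece* of an almost surely halting program is a control-flow path together with values for its discrete samples. The pieces form a countable set $I$. Piece $i$ has

- a Borel set $X_i\subset\mathbb R^{d_i}$ of continuous samples that satisfy its guards;
- a Borel prior density $p_i$, which we may take to be positive on $X_i$;
- a Borel observation map $t_i:X_i\to\mathbb R^{n_i}$.

We extend $p_i$ and $t_i$ by zero. Together they give a probability measure $\mu=p\,dx$ on $X=\coprod_iX_i$ and a map $t:X\to Z=\coprod_n\mathbb R^n$. Put $\mu_Z=t_\#\mu$. We write $\mathcal L^d$ or $|\cdot|$ for Lebesgue measure and $\mathcal H^m$ for Hausdorff measure. The space $\mathbb R^0$ is a point of mass one.

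The *posterior*, or *disintegration*, is a probability kernel $\mu(\cdot\mid z)$ satisfying
$$\mu(B\cap t^{-1}(C))=\int_C\mu(B\mid z)\,\mu_Z(dz)$$
for all Borel $B$ and $C$. It exists and is unique up to $\mu_Z$-null sets [Chang and Pollard 1997].

Suppose each $t_i$ extends to a $C^1$ map of constant rank $m_i$ on an open set. Let $J$ be the product of the nonzero singular values of its derivative, with $J=1$ in rank zero. Let $\operatorname{rank}(z)$ be the least rank of an extension whose image contains $z$. The main result of Saad [2026, Theorems 4.2 and 7.3] is that, for $\mu_Z$-almost every $z$,
$$\mu(dx\mid z)\ \propto\sum_{i:\ m_i=\operatorname{rank}(z)}\frac{p_i(x)}{J(x)}\ \mathcal H^{d_i-m_i}|_{t_i^{-1}(z)}(dx).\tag{1}$$

## 3 Disintegration without Constant Rank

Call a program *almost $C^1$* if each $X_i$ is, up to a null set, a countable union of Borel sets on each of which $t_i$ agrees with a $C^1$ map defined on an open set. This holds whenever $t_i$ is approximately differentiable almost everywhere [Federer 1969, 3.1.16]. In particular it holds for Lipschitz and Sobolev maps.

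After discarding the null set and subdividing, we assume that each $t_i$ has a $C^1$ extension of rank $m_i$ *at the points of $X_i$*. Nothing is assumed about its rank nearby. Let $X^m$ be the union of the pieces of rank $m$.

### 3.1 Generalized Bayes Rule

We define the rank of an observation through the mass on its fiber. Put
$$\Lambda_m(B\mid z)=\sum_{i:\ m_i=m}\int_{B\cap t_i^{-1}(z)}\frac{p_i}{J}\,d\mathcal H^{d_i-m},\qquad Y_m=\{z:\Lambda_m(X\mid z)>0\}.$$
Let $r(z)=\min\{m:z\in Y_m\}$. Set $\Lambda(\cdot\mid z)=\Lambda_{r(z)}(\cdot\mid z)$, or $\Lambda(\cdot\mid z)=0$ if no such $m$ exists. Define
$$p_Z(z)=\Lambda(X\mid z),\qquad \lambda_Z=\sum_m\mathcal H^m|_{\{r=m\}},\qquad \beta(B\mid z)=\frac{\Lambda(B\mid z)}{p_Z(z)},\tag{2}$$
the last wherever $0<p_Z(z)<\infty$. The traces accounted for by this rule form the set $R=\bigcup_m\bigl(X^m\cap t^{-1}(Y_m)\bigr)$.

**Theorem 3.1.** *For every almost $C^1$ program, $\lambda_Z$ is $\sigma$-finite and*
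$$\mu(B\cap R)=\int_Z\Lambda(B\mid z)\,\lambda_Z(dz)\qquad(B\subset X\text{ Borel}).\tag{3}$$
*Moreover, the following are equivalent.*

1. *The kernel $\beta$ is defined $\mu_Z$-almost everywhere and is the posterior.*
2. $\int p_Z\,d\lambda_Z=1$.
3. *For each $m$, the measure $t_\#(\mu|_{X^m})$ is concentrated on a Borel set of $\sigma$-finite $\mathcal H^m$ measure.*

*When they hold, $\mu_Z=p_Z\lambda_Z$.*

A constant-rank image is a countable union of $m$-dimensional manifolds, so Saad's hypothesis implies condition 3. Under that hypothesis $\operatorname{rank}(z)\le r(z)$, and the inequality is strict only on a $\lambda_Z$-null set. We thus recover (1). The program of §1.1 violates condition 3.

### 3.2 The Smoothness Threshold

When condition 3 fails, the traces outside $R$ could affect the posterior on a set where $\beta$ appears perfectly usable. Call $\beta$ *sound* if it equals the posterior for $\lambda_Z$-almost every $z$. This does not depend on the version of the posterior, since $\lambda_Z\ll\mu_Z$ by (3).

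Let $\omega$ be a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes only at $0$. A map is $C^{k,\omega}$ if its derivatives of order $k$ locally have a multiple of $\omega$ as modulus of continuity.

**Theorem 3.2.** *Let $d\ge2$. The rule $\beta$ is sound for every program with $d_i\le d$ whose observation maps have $C^{d-1,\omega}$ extensions to open sets if and only if*
$$\int_0^1\frac{ds}{\bigl(s^{d-1}\omega(s)\bigr)^{1/d}}=\infty.\tag{4}$$
*If (4) fails and $0<\eta<1$, there is such a program for which $\beta$ is defined on the entire support of $\mu_Z$ and assigns probability one to a branch whose posterior probability is $\eta$.*

Thus $C^d$ maps need no rank assumption for soundness, whereas $C^{d-1,\alpha}$ maps with $\alpha<1$ can give arbitrarily wrong answers. For $\omega(s)=s\log^a(1/s)$ near zero, the threshold is $a\le d$.

## 4 Disintegration at Every Observation

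### 4.1 Tame Programs

Fix a polynomially bounded o-minimal expansion $\mathcal R$ of the real field that defines $\exp|_{[0,1]}$. A set or function is *tame* if it is definable with parameters in $(\mathcal R,\exp)$. A program is tame if every $X_i$, $p_i$ and $t_i$ is tame.

Taking $\mathcal R=\mathbb R_{\rm an}$ admits arithmetic, comparisons, $\exp$, $\log$, real powers, and analytic functions restricted to compact boxes. A larger $\mathcal R$ also admits the gamma function on $(0,\infty)$ [van den Dries and Speissegger 2000]. The normal, uniform, gamma, beta and Student densities are then tame jointly with their parameters.

Besides monotonicity, $C^1$ cell decomposition and dimension theory [van den Dries 1998], we use two published facts.

- **(F1) Closed forms.** The structure $(\mathcal R,\exp)$ is o-minimal. Every tame function is given by finitely many *terms*, selected by sign conditions on terms. A term is a composition of $\mathcal R$-definable functions, $\exp$ and $\log$ [van den Dries, Macintyre and Marker 1994; van den Dries and Speissegger 2000, Theorem B].
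- **(F2) Preparation.** Let $F_0,\dots,F_l:\mathbb R^k\times\mathbb R\to\mathbb R$ be definable in a polynomially bounded o-minimal structure. There is a finite cover by definable sets, on each of which $y\ne\theta(x)$ and
$$F_j(x,y)=a_j(x)\,|y-\theta(x)|^{\lambda_j}\,b_j(x,y),\qquad \tfrac12\le b_j\le2.$$
Here $\theta,a_j,b_j$ are definable in that structure and the $\lambda_j$ are real constants [van den Dries and Speissegger 2002, Theorem 2.1].

Let $Z_0$ be the support of $\mu_Z$. For $z\in Z_0$ and $\varepsilon>0$, define the elementary conditional law
$$\mu^\varepsilon(\cdot\mid z)=\mu(\cdot\mid E_{z,\varepsilon}),\qquad E_{z,\varepsilon}=\{x:|t(x)-z|\le\varepsilon\},$$
where the ball lies in the summand of $Z$ containing $z$.

Mass can move to the boundary of a piece as $\varepsilon\to0$, so we take limits in $\overline X=\coprod_i[-\infty,\infty]^{d_i}$. For purposes of definability, the map $x\mapsto x/\sqrt{1+x^2}$ identifies $[-\infty,\infty]$ with $[-1,1]$. Write $\mathbb U=(0,1)$.

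### 4.2 Programs with Finitely Many Pieces

**Theorem 4.1.** *Consider a tame program with finitely many pieces. Let $N=1+\max_id_i$ and $0<\delta<1$. Then $Z_0$ is tame, and there are tame maps*
$$\Phi:Z_0\times\mathbb U^N\to\overline X,\qquad w:Z_0\times\mathbb U^N\to[1-\delta,1]$$
*such that the kernel*
$$\kappa(B\mid z)=\frac{\int_{\mathbb U^N}\mathbf 1_B(\Phi(z,u))\,w(z,u)\,du}{\int_{\mathbb U^N}w(z,u)\,du}\tag{5}$$
*has the following properties.*

1. *For **every** $z\in Z_0$, the measures $\mu^\varepsilon(\cdot\mid z)$ converge weakly to $\kappa(\cdot\mid z)$. The limit is concentrated on the closed fiber $\bigcap_{\varepsilon>0}\overline{E_{z,\varepsilon}}$.*
2. *The kernel $\kappa$ is a version of the posterior and equals $\beta$ for $\mu_Z$-almost every $z$.*
3. *There is a finite tame partition of $Z_0$ on each part of which $z\mapsto\kappa(\cdot\mid z)$ is weakly continuous.*
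4. *For every $z\in Z_0$ and every tame event $A$, the limit $\lim_{\varepsilon\to0}\mu^\varepsilon(A\mid z)$ exists.*

By (F1), $\Phi$ and $w$ are computed by loop-free programs. Hence the following program samples $\kappa(\cdot\mid z)$ exactly.

```
repeat
  u = sample uniform((0,1)^N)
  b = sample bernoulli(w(z,u))
until b == 1
return Phi(z,u)
```

Its expected number of iterations is at most $1/(1-\delta)$, however singular or unlikely $z$ may be.

Saad [2026, Proposition 3.1] shows that limits along events decreasing to a null set cannot define a measure on all events. Part 4 shows that the limits do exist on all tame events. They are finitely additive and need not equal $\kappa(A\mid z)$.

**Example 4.2.** For the program in §1.2, the gamma distribution function at $a\le1$ lies between $a^u/e$ and $2a^u$. It follows that
$$\mathbb P(|y|\le\varepsilon)\ge c\int_0^1\varepsilon^{2u}\,du\ge \frac{c'}{\log(1/\varepsilon)}$$
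for small $\varepsilon$. On the other hand, $\mathbb P(|y|\le\varepsilon,\ x>a)\le\varepsilon/\sqrt a$ for every $a>0$. Splitting at $x=\varepsilon$ then gives $\mathbb P(|y|\le\varepsilon,\ u\ge\eta)\le2\varepsilon^\eta+\sqrt\varepsilon$. Thus $\kappa(\cdot\mid0)$ is the point mass at $(u,x,y)=(0,0,0)$.

### 4.3 Programs with Unbounded Loops

Call $z\in Z_0$ *tight* if
$$\inf_{F\subset I\text{ finite}}\ \limsup_{\varepsilon\to0}\ \mu^\varepsilon\Bigl(\bigcup_{i\notin F}X_i\Bigm|z\Bigr)=0.$$

**Theorem 4.3.** *For any tame program, $\mu^\varepsilon(\cdot\mid z)$ converges weakly to a probability measure on $\overline X$ if and only if $z$ is tight. This holds for $\mu_Z$-almost every $z$, and the limit is a version of the posterior.*

*Given $0<\delta<1$, there are tame maps $\Phi_i(z,u)\in[-\infty,\infty]^{d_i}$, $w_i(z,u)\in[1-\delta,1]$ and $\rho_{ij}(z)\in[0,\infty]$ with the following property. For each tight $z$ there is a piece $j$ such that $1\le\sum_i\rho_{ij}(z)<\infty$ and the limit is proportional to*
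$$B\ \longmapsto\ \sum_i\rho_{ij}(z)\int_{\mathbb U^{d_i}}\mathbf 1_B(i,\Phi_i(z,u))\,w_i(z,u)\,du.\tag{6}$$

### 4.4 Necessity of the Assumptions

**Proposition 4.4.**

1. *There is a program with two pieces, smooth densities and $t(x)=x$ for which $\mu^\varepsilon(\cdot\mid0)$ has no weak limit.*
2. *There is a tame program with an observation in $Z_0$ that is not tight.*
3. *For the program in §1.3, no pair $(\Phi,w)$ definable in a polynomially bounded o-minimal structure, with $w$ between two positive constants, represents the posterior by (5) for almost every $z$. This holds for every $N$.*

Part 1 satisfies the hypotheses of (1). Part 3 shows that exponentials are needed even for polynomial programs.

## 5 Language Design Considerations

**Rank and Jacobian.** The sampler of Theorem 4.1 performs no separate rank search or Jacobian evaluation. That information is absorbed into $\Phi$ and $w$. The difficulty moves to constructing these maps, for which our argument is not effective.

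**Neighborhoods.** The convergence proof applies to any bounded nonnegative tame likelihood in place of $\mathbf 1_{E_{z,\varepsilon}}$, including Gaussian observation noise, provided its prior integral is positive. At exceptional observations the limit can depend on this choice. Euclidean balls select one version of the posterior.

**Nested conditioning.** For each $z$, formula (5) is itself a tame model with density proportional to $w(z,\cdot)$. It can therefore be conditioned again on any tame statistic.

## 6 Related Work

### 6.1 Geometric Densities

The closest work is Saad [2026], from which we take the program semantics and the idea of stratifying the observation measure by rank. Coarea formulas for posteriors on regular fibers appear in Diaconis, Holmes and Shahshahani [2013] and Da Costa, Pförtner and Cockayne [2025]. Huot et al. [2023] obtain Hausdorff densities for the outputs of piecewise analytic programs. The rectifiability assertion in Lemma A.1 goes back to Federer [1969, 3.2.31].

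### 6.2 Sard Properties

Alberti, Bianchini and Crippa [2013] and Dribas, Golovnev and Gusev [2025] study when Lebesgue measure on a critical set has singular image, with counterexamples in Hölder classes. The integral in (4) is due to Altaf and Csörnyei [2025], who use it to characterize the moduli of continuity that force a real function to have null image. Lemma A.2 is a weaker form of their conclusion, for which we give a direct proof. Theorem 3.2 shows that this threshold governs the Bayes rule across all ranks.

### 6.3 Limits and Symbolic Disintegration

Almost-everywhere convergence over neighborhoods is classical [Pfanzagl 1979]. For subanalytic data, pointwise limits follow from the integration theory of Comte, Lion and Rolin [2000] and Cluckers and Miller [2011]. Resolution of singularities describes such limits for a fixed analytic problem [Watanabe 2009]. Those results do not cover densities such as $x^{u-1}e^{-x}/\Gamma(u)$ with variable $u$, nor do they state a uniform sampler. Shan and Ramsey [2017] compute disintegrations by program transformation, without a guarantee of success.

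Lemma A.4 adapts the asymptotic integration of Rosenlicht [1983] to functions with parameters. Its finite-rank step follows an idea of Lion, Miller and Speissegger [2003]. Lemma A.5 uses the triangular construction of Rosenblatt [1952] and Knothe [1957].

## A Technical Lemmas

**Lemma A.1.** *Let $K\subset\mathbb R^d$ be Borel. Let $t$ be a $C^1$ map into $\mathbb R^n$, defined near $K$, with rank $m$ on $K$. Put $K_z=K\cap t^{-1}(z)$ and $Y=\{z:\mathcal H^{d-m}(K_z)>0\}$. Let $\varphi\ge0$ be Borel.*

- (a) *The function $z\mapsto\int_{K_z}\varphi\,d\mathcal H^{d-m}$ is Borel. Countably many Lipschitz graphs over coordinate $m$-planes cover $Y$.*
- (b) *If a Borel set $S$ has $\sigma$-finite $\mathcal H^m$ measure, then $|K\cap t^{-1}(S\setminus Y)|=0$.*
- (c) $\displaystyle\int_{K\cap t^{-1}(Y)}\varphi\,dx=\int\!\!\int_{K_z}\frac\varphi J\,d\mathcal H^{d-m}\,\mathcal H^m(dz).$

*Proof.* The assertions pass to countable disjoint unions of sets $K$. For (c), this uses (b) on each part, with $S$ the union of their sets $Y$. We may therefore work locally.

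After permuting target coordinates, the inverse function theorem gives a bi-Lipschitz $C^1$ chart $\Psi$ on a box in $\mathbb R^m\times\mathbb R^{d-m}$ such that
$$t(\Psi(u,v))=(u,g(u,v)),\tag{7}$$
with $g$ Lipschitz. Put $A(u,y)=\{v:\Psi(u,v)\in K,\ g(u,v)=y\}$.

(a) The area formula for $\Psi(u,\cdot)$ and Tonelli's theorem give measurability. They also show that $(u,y)\in Y$ exactly when $|A(u,y)|>0$. If $m=d$, then $Y$ lies on the graph of $g$. Otherwise, the density theorem shows that $Y$ is the union, over rational balls $B$, of
$$Y_B=\{(u,y):|A(u,y)\cap B|>|B|/2\}.$$
For two points $(u,y),(u',y')\in Y_B$, the corresponding sets $A$ share a point $v$. Hence $|y-y'|=|g(u,v)-g(u',v)|\le\operatorname{Lip}(g)|u-u'|$, and $Y_B$ lies on a Lipschitz graph.

(b) Eilenberg's inequality [Federer 1969, 2.10.25] shows that the section $S_u$ is countable for almost every $u$. For such $u$, the union of the sets $A(u,y)$ with $(u,y)\in S\setminus Y$ is null. Apply Fubini's theorem.

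(c) Partition $Y$ into countably many Borel subsets $Y'$ of Lipschitz graphs, each of finite $\mathcal H^m$ measure. Apply the coarea formula for Lipschitz maps between rectifiable sets [Federer 1969, 3.2.22] to $t:K\cap t^{-1}(Y')\to Y'$. Its approximate Jacobian equals $J>0$ almost everywhere. Sum over $Y'$. For $m=0$ the assertion is just countable additivity. ∎

In the next two lemmas, $d\ge2$, $h(s)=s^{d-1}\omega(s)$, and (4) holds.

**Lemma A.2.** *Let $D\subset\mathbb R^e$ be bounded and Borel, with $1\le e\le d$. If $g:D\to\mathbb R$ satisfies $|g(x)-g(x')|\le Ch(|x-x'|)$, then $g_\#(\mathcal L^e|_D)\perp\mathcal L^1$.*

*Proof.* By adding dummy variables, assume $e=d$. If the conclusion fails, there are $M<\infty$ and a compact $K\subset D$ with $|K|>0$ such that $|K\cap g^{-1}(A)|\le M|A|$ for all Borel $A$.

A *gap* on a line is a bounded component of the complement of $K$ in that line. Extend $g$ affinely across the gaps. Since $h(s)/s\to0$, the extension is Lipschitz and its derivative vanishes almost everywhere on $K$. For collinear $x,x'\in K$ we therefore have
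$$|g(x)-g(x')|\le C\sum_{G\text{ a gap between }x\text{ and }x'}h(|G|).\tag{8}$$
Let $\nu$ be the measure that counts gaps by their length, integrated over all axis-parallel lines. Since $K$ is bounded, $\int\ell\,\nu(d\ell)<\infty$.

Divide space into cubes of side $r$. Call a cube $P$ *dense* if $|P\setminus K|\le r^d/(4d+4)$. For small $r$, there are at least $|K|/(2r^d)$ dense cubes.

Choose $x,x'$ independently and uniformly in a dense cube, and join them by changing one coordinate at a time. Each of the $d+1$ vertices of this path is uniform in the cube, so all lie in $K$ with probability at least $3/4$. The event that $x,x'\in K$ and $|g(x)-g(x')|\le r^d/(8M)$ has probability at most $1/4$. By (8), with probability at least $1/2$ the gaps along the path satisfy
$$\sum_G\min\{1,h(|G|)/r^d\}\ge\min\{1,1/(8MC)\}.$$
Each segment lies on a uniformly distributed line of its direction through the cube. Taking expectations and summing over dense cubes gives a constant $c>0$ such that, for small $r$,
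$$\int\min\{1,h(\ell)/r^d\}\,\nu(d\ell)\ge c/r.\tag{9}$$

Put $s_j=2^{-j}$, $r_j=h(s_j)^{1/d}$ and $a_j=s_j/r_j=(s_j/\omega(s_j))^{1/d}$. Concavity makes $a_j$ nonincreasing, and (4) says that $\sum a_j=\infty$.

Let $\mathcal J=\{j:\omega(s_j)\ge\sqrt2\,\omega(s_{j+1})\}$. For $j\notin\mathcal J$ we have $a_{j+1}\le2^{-1/(2d)}a_j$, so these indices contribute a finite sum. Hence $\sum_{j\in\mathcal J}a_j=\infty$. The values $\omega(s_j)$ decrease geometrically along $\mathcal J$, so
$$\sum_{j\in\mathcal J}s_j\min\Bigl\{1,\frac{h(\ell)}{h(s_j)}\Bigr\}\le2\ell+\ell\sum_{j\in\mathcal J,\ s_j>\ell}\frac{\omega(\ell)}{\omega(s_j)}\le6\ell.$$
Apply (9) with $r=r_j$, multiply by $s_j$, and sum over large $j\in\mathcal J$. This gives $\infty\le6\int\ell\,\nu(d\ell)$, a contradiction. ∎

**Lemma A.3.** *Let $F$ be a $C^{d-1,\omega}$ map from an open subset of $\mathbb R^e$, $e\le d$, to $\mathbb R^q$. If its rank is less than $q$ on a Borel set $K$, then $F_\#(\mathcal L^e|_K)$ is concentrated on an $\mathcal L^q$-null set.*

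*Proof.* Add dummy variables and subdivide, so that $e=d$, the rank on $K$ is a constant $m<q$, and $K$ lies in a chart of the form (7) for $F$. If $m=d$, then $F(K)$ is null. Assume $m<d$.

The chart and $g$ are $C^{d-1,\omega}$, and $\partial_vg=0$ on $\Psi^{-1}(K)$. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Therefore all $v$-derivatives of $g$ of orders $1,\dots,d-1$ vanish on a Borel subset $D\subset\Psi^{-1}(K)$ of full measure.

By Taylor's theorem, the first component $g_1(u,\cdot)$ satisfies the hypothesis of Lemma A.2 on each section $D_u$. Thus $\sigma_u=g_1(u,\cdot)_\#(\mathcal L^{d-m}|_{D_u})$ is singular. The Borel set
$$\{(u,y):k\,\sigma_u([y-1/k,y+1/k])\to\infty\text{ as }k\to\infty\}$$
has null sections that carry the measures $\sigma_u$. Its product with $\mathbb R^{q-m-1}$ is the required null set. ∎

Call a tame subset of $\mathbb R^k\times\mathbb R$ *thin* if all its fibers over $\mathbb R^k$ are finite.

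**Lemma A.4.** *For tame $f:\mathbb R^k\times\mathbb R\to[0,\infty)$ and $\delta>0$, there is a tame $G$ such that, outside a thin set, $\partial_yG$ exists and*
$$e^{-\delta}f(x,y)\le\partial_yG(x,y)\le e^\delta f(x,y).$$

*Proof.* Call a tame set *good* if some $G$ satisfies the conclusion on it. Good sets are closed under tame subsets. They are also closed under finite unions, since the boundary points of the fibers of a tame set form a thin set. Thin sets and $\{f=0\}$ are good.

Suppose the whole space is not good. Then some ultrafilter $\mathcal U$ of tame sets contains no good set. Identify tame functions that agree on a member of $\mathcal U$. The resulting germs form an ordered field, in which $f>0$. Since $\mathcal U$ contains no thin set, $g'=\partial_yg$ is a well-defined derivation.

We use the following notation for germs.

- $g\preceq h$ means $|g|\le C|h|$ for some real $C$.
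- For $h\ne0$, $g\prec h$ means $|g|\le c|h|$ for every real $c>0$.
- $g\asymp h$ means $g\preceq h\preceq g$, and $g\sim h$ means $g-h\prec h$.
- For $g\ne0$, put $g^\dagger=g'/g$.

It suffices to find $G$ with $G'\sim f$, since this gives a good member of $\mathcal U$.

Call a nonzero germ $g$ *steady* if $g\asymp a$ for a function $a$ of $x$ alone, and *moving* otherwise. A bounded germ is infinitesimally close to a real number, so for steady $g$ we can arrange $g\sim a$.

*Step 1: if $g$ is moving and $b\preceq1$, then $g^\dagger\ne0$ and $b'\prec g^\dagger$.*

Otherwise $|g^\dagger|\le C|b'|$ and $|b|\le C$ for some real $C$. These inequalities hold on a cell in $\mathcal U$ with interval fibers, on which $g$ and $b$ are $C^1$ in $y$, $g$ does not vanish, and $b'$ has constant sign. Choose a tame section $y_0(x)$ of this cell. Integration gives
$$\bigl|\log|g(x,y)|-\log|g(x,y_0(x))|\bigr|\le C\,|b(x,y)-b(x,y_0(x))|\le2C^2.$$
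This makes $g$ steady, a contradiction.

In particular, if $h$ is steady and $g$ is moving, then $h^\dagger\prec g^\dagger$. Indeed, $h=a(x)b$ with $b\asymp1$, so $h^\dagger=b'/b$.

*Step 2: $f$ lies in a differential subfield $\mathcal K$ of finite rank.* By this we mean that there is an integer $r$ such that any $r+1$ nonzero elements $g_0,\dots,g_r\in\mathcal K$ have a steady product $\prod_j|g_j|^{\lambda_j}$, with real $\lambda_j$ not all zero.

By (F1), there are germs $e_1=y,e_2,\dots,e_r$ such that $f$ is an $\mathcal R$-definable function of $(x,e_1,\dots,e_r)$. Each $e_l$ with $l\ge2$ is the exponential or logarithm of an $\mathcal R$-definable function of $(x,e_1,\dots,e_{l-1})$. Let $\mathcal K$ consist of all germs $F(x,e_1,\dots,e_r)$ with $F$ definable in $\mathcal R$. This is a field.

By $C^1$ cell decomposition, $F$ agrees on the cell selected by $\mathcal U$ with an $\mathcal R$-definable $C^1$ function on an open neighborhood of that cell. The chain rule therefore applies. Induction on $l$ gives $e_l'\in\mathcal K$, and hence $\mathcal K'\subset\mathcal K$.

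Now apply (F2) simultaneously to functions representing $g_0,\dots,g_r$, with $e_r$ as last variable, and take the set selected by $\mathcal U$. Repeat with the coefficient functions and $e_{r-1}$, and continue down to $e_1$. We obtain positive germs $b_1,\dots,b_r$ and real exponents with
$$g_j\asymp a_j(x)\prod_{l=1}^rb_l^{\lambda_{jl}}.$$
A linear dependence among the $r+1$ exponent vectors gives the required product.

*Step 3: construction of $G$.*

Put $g_0=f$. Whenever $g_j$ is moving, put $g_{j+1}=f/g_j^\dagger$. All these germs belong to $\mathcal K$. We finish in each of three cases.

- If $g_0\sim a(x)$, take $G=ay$.
- If $g_j$ is moving and $g_{j+1}\sim a(x)$, take $G=a\log|g_j|$. Then $G'=ag_j^\dagger\sim f$.
- If $g_j$ and $g_{j+1}$ are moving and $b=g_j^\dagger/g_{j+1}^\dagger\preceq1$, take $G=bg_{j+1}$. By Step 1,
$$G'=g_{j+1}(g_j^\dagger+b')\sim g_{j+1}g_j^\dagger=f.$$

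If none of these cases occurs, every $g_j$ is moving and $g_{j+1}^\dagger\prec g_j^\dagger$ for all $j$. Take the steady product $h$ from Step 2, and let $j$ be the first index with $\lambda_j\ne0$. Then $h^\dagger\sim\lambda_jg_j^\dagger$, contradicting Step 1. ∎

**Lemma A.5.** *Let $f:\mathbb R^k\times\mathbb R^d\to[0,\infty)$ be tame and $0<\delta<1$. There are tame maps $c(s)\ge0$, $\Phi(s,u)\in\mathbb R^d$ and $w(s,u)\in[1-\delta,1]$ such that*
$$\int\varphi(x)f(s,x)\,dx=c(s)\int_{\mathbb U^d}\varphi(\Phi(s,u))\,w(s,u)\,du\tag{10}$$
*for every Borel $\varphi\ge0$ and every $s$ with $\int f(s,x)\,dx<\infty$.*

*Proof.* It suffices to obtain $|\log w|$ uniformly as small as desired, since we may then rescale $c$ and $w$. For $d=0$, take $c=f$ and $w=1$.

Let $d=1$, and take $G$ from Lemma A.4 with a small tolerance $\eta$. Decompose $\mathbb R^{k+1}$ into cells compatible with the thin set, on which $G$ is $C^1$. Put $\tilde f=\partial_yG$ on cells with interval fibers and $\tilde f=f$ elsewhere. Then $e^{-\eta}f\le\tilde f\le e^\eta f$. The function
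$$F(s,y)=\int_{-\infty}^y\tilde f(s,v)\,dv\in[0,\infty]$$
is tame, because it is a sum of boundedly many differences of one-sided limits of $G$.

Where $0<F(s,\infty)<\infty$, define
$$c(s)=F(s,\infty),\qquad\Phi(s,u)=\min\{y:F(s,y)\ge uc(s)\},\qquad w(s,u)=\frac{f}{\tilde f}(s,\Phi(s,u)),$$
with $0/0=1$. Elsewhere put $c=0$, $\Phi=0$ and $w=1$. The quantile map $\Phi(s,\cdot)$ sends the uniform law to the density $\tilde f(s,\cdot)/c(s)$, which proves (10).

For $d>1$, write $x=(x',y)$. Apply the one-dimensional case with parameter $(s,x')$ to obtain $c_1,\Phi_1,w_1$. Apply the induction hypothesis to $c_1(s,x')$ to obtain $c,\Phi',w'$. Put
$$\Phi(s,u',v)=\bigl(\Phi'(s,u'),\ \Phi_1(s,\Phi'(s,u'),v)\bigr),\qquad w(s,u',v)=w'(s,u')\,w_1(s,\Phi'(s,u'),v).$$
If $f(s,\cdot)$ is integrable, then so are $c_1(s,\cdot)$ and almost every section $f(s,x',\cdot)$. Tonelli's theorem and the two instances of (10) give the result. The bounds on $|\log w|$ add. ∎

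## B Deferred Proofs

**Proof of Theorem 3.1.** By Lemma A.1(a), each $Y_m$ is Borel and has $\sigma$-finite $\mathcal H^m$ measure. Hence $\lambda_Z$ is $\sigma$-finite. Applying parts (b) and (c) to the pieces of rank $m$ gives
$$\mu(B\cap X^m\cap t^{-1}(Y_m))=\int\Lambda_m(B\mid z)\,\mathcal H^m(dz).$$
For $l<m$, the set $Y_l$ is $\mathcal H^m$-null. We may therefore restrict the integral to $\{r=m\}$. Summing over $m$ proves (3).

We show that each of the three conditions is equivalent to $\mu(R)=1$. For condition 2, take $B=X$ in (3).

If $\mu(R)=1$, the sets $Y_m$ witness condition 3. Conversely, condition 3 and Lemma A.1(b) give $\mu(X^m\setminus t^{-1}(Y_m))=0$ for every $m$.

If $\mu(R)=1$, apply (3) to $B\cap t^{-1}(C)$. This gives $\mu_Z=p_Z\lambda_Z$ and the defining identity of the posterior for $\beta$. Conversely, $\beta(R\mid z)=1$ wherever $\beta$ is defined, so condition 1 forces $\mu(R)=1$. ∎

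**Proof of Theorem 3.2.** Assume (4). By (3), it suffices to prove $t_\#(\mu|_{X\setminus R})\perp\lambda_Z$, since we may then restrict the disintegration identity to the complement of a $\lambda_Z$-null set carrying the former measure.

Fix a piece $i$ of rank $m$. By Lemma A.1(b), $t_\#(\mu|_{X_i\setminus R})$ gives no mass to $Y_q$ for $q\le m$.

For $q>m$, cover $Y_q\cap\mathbb R^{n_i}$ by countably many Lipschitz graphs. Let $\Gamma$ be one of them, with coordinate projection $P$ onto $\mathbb R^q$. The map $P\circ t_i$ has rank less than $q$ on $X_i$. By Lemma A.3, its pushforward measure is concentrated on a Lebesgue-null set $S$. The set $\Gamma\cap P^{-1}(S)$ is a Lipschitz image of $S$ and is therefore $\mathcal H^q$-null. Taking countable unions proves the required singularity.

Now suppose (4) fails. Put $h(s)=s^{d-1}\omega(s)$ and $\gamma_j=h^{-1}(2^{-jd})$. Then
$$\sum_{j\ge1}2^j\gamma_j=\int_0^{\gamma_1}\sum_{j:\ \gamma_j>s}2^j\,ds\le2\int_0^{\gamma_1}h(s)^{-1/d}\,ds<\infty.$$
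Start with an interval of length $1+\sum_j2^{j-1}\gamma_j$. At stage $j$, remove a central open interval of length $\gamma_j$ from each remaining interval. The resulting Cantor set $C$ has length one, and its left–right addresses are independent fair bits under Lebesgue measure.

On $K=C^d$, let $b_j(x)\in\{0,\dots,2^d-1\}$ encode the $j$th bits of the coordinates, and define
$$g(x)=\sum_{j\ge1}2^{-jd}b_j(x).$$
Then $g$ is uniformly distributed on $[0,1]$ and has finite fibers. If the addresses of $x$ and $x'$ first differ at stage $j$, then $|x-x'|\ge\gamma_j$, and
$$|g(x)-g(x')|\le2^{-(j-1)d}\le2^dh(|x-x'|).$$
By Whitney's extension theorem with modulus $\omega$ [Stein 1970, Chapter VI], the jet $(g,0,\dots,0)$ on $K$ extends to a $C^{d-1,\omega}$ function.

Consider the program that, with probability $1-\eta$, samples $x$ uniformly from $K$ and returns $g(x)$. Otherwise it returns a uniform sample from $[0,1]$. The observation is independent of the branch, so the second branch has posterior probability $\eta$. The first branch has rank zero and null fibers, so it contributes nothing to $\Lambda$. Hence $p_Z=\eta$ on $[0,1]$, and $\beta$ always selects the second branch. ∎

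**Proof of Theorem 4.3.** Apply Lemma A.5 to $p_i(x)\mathbf 1\{|t_i(x)-z|\le\varepsilon\}$, with parameter $(z,\varepsilon)$. Set $c_i=0$ when $z\notin\mathbb R^{n_i}$. We obtain
$$\int_{E_{z,\varepsilon}\cap X_i}\varphi\,d\mu=c_i(z,\varepsilon)\int_{\mathbb U^{d_i}}\varphi(i,\Phi_i(z,\varepsilon,u))\,w_i(z,\varepsilon,u)\,du.\tag{11}$$
In particular, $M_i=\mu(E_{z,\varepsilon}\cap X_i)$ lies between $(1-\delta)c_i$ and $c_i$.

A tame function of one variable is eventually monotone. Hence the limits
$$\Phi_i(z,u)=\lim_{\varepsilon\to0}\Phi_i(z,\varepsilon,u),\qquad w_i(z,u)=\lim_{\varepsilon\to0}w_i(z,\varepsilon,u),\qquad\rho_{ij}(z)=\lim_{\varepsilon\to0}\frac{c_i(z,\varepsilon)}{c_j(z,\varepsilon)}$$
exist in the extended reals. We set $\rho_{ij}=0$ if $c_j$ vanishes for small $\varepsilon$. All these limits are tame, because they are first-order definable.

Suppose $z$ is tight, and put $M=\sum_iM_i>0$. Choose a finite $F$ such that $\sum_{i\in F}M_i\ge M/2$ for small $\varepsilon$. By o-minimality, some $j\in F$ satisfies $c_j\ge c_i$ for all $i\in F$ and all small $\varepsilon$. Thus $M\le2|F|c_j$. Fatou's lemma gives $\sum_i\rho_{ij}\le2|F|/(1-\delta)$, and $\rho_{jj}=1$.

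Let $\varphi$ be bounded and continuous on $\overline X$. After division by $c_j$, each term (11) converges by dominated convergence to
$$\rho_{ij}(z)\int\varphi(i,\Phi_i(z,u))\,w_i(z,u)\,du.$$
The terms outside a finite set $F'$ have total absolute value at most
$$2|F|\,\|\varphi\|_\infty\ \mu^\varepsilon\Bigl(\bigcup_{i\notin F'}X_i\Bigm|z\Bigr).$$
Tightness therefore allows us to sum the limits. Dividing by the result for $\varphi=1$, which is at least $1-\delta$, proves weak convergence and (6).

Conversely, the indicator of a finite union of summands of $\overline X$ is continuous. Weak convergence to a probability measure therefore implies tightness.

Finally, $\int\varphi\,d\mu^\varepsilon(\cdot\mid z)$ is the $\mu_Z$-average of $z'\mapsto\int\varphi\,d\mu(\cdot\mid z')$ over a ball centered at $z$. By the Lebesgue–Besicovitch differentiation theorem, it converges to the value at $z$ for almost every $z$. Apply this to a countable dense set of continuous functions on each compact summand of $\overline X$, including its indicator. The limiting masses of the summands add up to one. Hence, for almost every $z$, the measures converge weakly to $\mu(\cdot\mid z)$. ∎

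**Proof of Theorem 4.1.** Use the maps in (11). A point $z$ belongs to $Z_0$ exactly when $\sum_ic_i(z,\varepsilon)>0$ for all $\varepsilon>0$, so $Z_0$ is tame. The functions
$$\alpha_i(z)=\lim_{\varepsilon\to0}\frac{c_i(z,\varepsilon)}{\sum_lc_l(z,\varepsilon)}$$
are tame, nonnegative, and sum to one.

Partition $\mathbb U$ into consecutive intervals of lengths $\alpha_i(z)$. When $u_0$ lies in the $i$th interval, set
$$\Phi(z,u_0,\dots,u_{N-1})=(i,\Phi_i(z,u_1,\dots,u_{d_i})),\qquad w(z,u_0,\dots,u_{N-1})=w_i(z,u_1,\dots,u_{d_i}).$$

*Part 1.* Sum (11) over $i$, divide by $\sum_lc_l$, and apply dominated convergence. This gives weak convergence to (5). For $\varepsilon\le\varepsilon_0$, the measure $\mu^\varepsilon(\cdot\mid z)$ is concentrated on the closed set $\overline{E_{z,\varepsilon_0}}$. The same is therefore true of its limit, for every $\varepsilon_0>0$.

*Part 2.* Theorem 4.3 identifies $\kappa$ with the posterior almost everywhere. By cell decomposition, each $X_i$ is, up to a null set, a finite union of open cells on which $t_i$ is $C^1$ with constant rank. Thus condition 3 of Theorem 3.1 holds, and $\beta$ is also the posterior.

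*Part 3.* Let $T\subset Z_0$ be a tame subset of one summand of $Z$, of dimension $q$. The discontinuity set $D$ of the restriction of $(\Phi,w)$ to $T\times\mathbb U^N$ has dimension less than $q+N$. Indeed, after decomposition into cells of continuity, $D$ lies in the union of the lower-dimensional cells and the frontiers of the cells.

Hence the tame set $T'=\{z\in T:\dim D_z=N\}$ has dimension less than $q$, and is empty if $q=0$. For $z\in T\setminus T'$, the section $D_z$ is null. Dominated convergence in (5) shows that $\kappa|_T$ is weakly continuous at $z$. Repeat the argument on $T'$. The dimension drops at each stage, so this produces a finite partition.

*Part 4.* For fixed $i,z,u$, the tame function $\varepsilon\mapsto\mathbf 1_A(i,\Phi_i(z,\varepsilon,u))$ is constant for small $\varepsilon$. The dominated convergence argument of Part 1 therefore applies with $\varphi=\mathbf 1_A$. ∎

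**Proof of Proposition 4.4.**

*Part 1.* Take two pieces, labeled $+$ and $-$, with $t(x)=x$ and densities
$$p_\pm(x)=\frac{d}{dx}\Bigl[\tfrac14e^{-1/x}\bigl(2\pm\sin(1/x)\bigr)\Bigr]\qquad(x>0).$$
These are positive, extend smoothly by zero, and each has mass $1/2$. Under $\mu^\varepsilon(\cdot\mid0)$, the piece $+$ has probability $(2+\sin(1/\varepsilon))/4$, which does not converge.

*Part 2.* Sample a geometric integer $k$ and return $2^{-k}$. Zero lies in the support, but every fixed piece has conditional probability zero once the ball around zero is small enough.

*Part 3.* The posterior density of $x_1$ is proportional to $1/x_1$ on $(z,1)$. Hence, for $0<a<b<1$, the event $z^b\le x_1\le z^a$ has posterior probability $b-a$.

Suppose $(\Phi,w)$ exists. Apply (F2) to the first coordinate $\Phi_1$, with $z$ as last variable. There is a finite set $L\subset\mathbb R$ such that, for each $u$, either $\Phi_1(z,u)=0$ for small $z$ or $\log|\Phi_1(z,u)|/\log z$ tends to an element of $L$ as $z\to0$.

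Choose $[a,b]\subset(0,1)$ disjoint from $L$, with $a<b$. Dominated convergence gives
$$\bigl|\{u:z^b\le\Phi_1(z,u)\le z^a\}\bigr|\longrightarrow0\qquad(z\to0).$$
Since $w$ lies between two positive constants, the probability assigned to this event by (5) also tends to zero. This contradicts its value $b-a$ for almost every $z$. ∎
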